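# How much of the copositive cone is generated by the stable set problem?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every graph $G$ gives a copositive matrix $Z_G$ through the copositive formulation of its stability number. This paper studies the closed convex cone $\mathcal M^n$ generated by all matrices $P^\top Z_GP$ of order $n$, where $G$ is a graph of any size and $P$ is nonnegative. We show that $\mathcal M^n$ is already generated by the cop-irreducible graphs, and that it equals the copositive cone if and only if $n\le 4$. Our main result concerns minimising a quadratic form with nonnegative coefficients and positive diagonal over the standard simplex. Replacing the copositive cone by $\mathcal M^n$ loses a factor of at most $15\ln n$, and on some instances it loses a factor of order $\ln n$. The worst-case loss is therefore $\Theta(\log n)$.

**MSC:** 05C35, 05C69, 15B48, 90C20, 90C25.

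**Keywords:** Completely positive, Copositive, Motzkin–Straus inequality, Stability number, Standard quadratic optimisation.

## 1 Introduction

The copositive cone $\mathcal{COP}^n$ consists of the symmetric matrices of order $n$ whose quadratic forms are nonnegative on the nonnegative orthant; see [9] for a survey. A rich supply of such matrices comes from graphs. By the theorem of Motzkin and Straus [13, 6], the matrix
$$Z_G=\alpha(G)(I+A_G)-E$$
is copositive for every graph $G$.

These matrices are a standard benchmark for inner approximations of the cone [6, 14], and much work has gone into certifying their copositivity [15, 2]. They have also been used as cutting planes [4]. Dickinson and de Zeeuw [8] characterised the graphs for which $Z_G$ is irreducible, and called them cop-irreducible. They found that nearly all small cop-irreducible graphs give extreme matrices, and proposed them as hard test instances.

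We ask how complete this supply is. Suppose that we may use every graph, of any size, together with nonnegative linear substitutions, sums and limits. Which copositive matrices do we obtain?

For $n\le4$ we obtain all of them, by Diananda's theorem [7]. The five-cycle gives the Horn matrix, whose scalings and permutations cut off every extreme doubly nonnegative matrix of order five that is not completely positive [5]. Hildebrand's extreme rays [11] show that the five-cycle does not suffice to generate $\mathcal{COP}^5$. This leaves open what larger graphs can achieve.

We prove that all graphs together fail to generate the cone for every $n\ge5$ (Theorem 6). Our main result (Theorem 5) determines the size of the failure. For standard quadratic problems with nonnegative data and positive diagonal, the best bound obtainable from graphs is within a factor $15\ln n$ of the optimum, and the order $\ln n$ cannot be improved.

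Sections 2 and 3 contain preliminaries and the statements of the theorems. The upper bound is proven in Section 4. Section 5 analyses a smallest graph whose inequality is violated by a given matrix, and this analysis gives the lower bound in Section 6 and the result for order five in Section 7.

### Notation

We write $\mathcal S^n$, $\mathcal{PSD}^n$ and $\mathcal N^n$ for the symmetric, positive semidefinite and nonnegative symmetric matrices, and $\langle A,B\rangle=\operatorname{trace}(AB)$. The identity matrix is $I$, the all-ones matrix is $E$ and the all-ones vector is $\mathbf 1$. The vector $\mathbf e_i$ is a unit vector and $\mathbf e_U=\sum_{i\in U}\mathbf e_i$. For a vector $x$ we let $x(U)=\sum_{i\in U}x_i$, and $x|_U$ is $x$ with its entries outside $U$ set to zero. Expectation is denoted by $\mathbb E$.

## 2 Simple graphs

All graphs are simple, and finite unless stated otherwise. A graph $G$ has adjacency matrix $A_G$ and stability number $\alpha(G)$. We use $N(v)$ for the neighbourhood of a vertex, and $N[v]$, $N[S]$ for closed neighbourhoods.

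A graph is *$\alpha$-critical* if deleting any edge increases its stability number. It is *$\alpha$-covered* if every two nonadjacent vertices lie in a common maximum stable set. Following [8], a connected graph with both properties is *cop-irreducible*.

**Lemma 1.** *Every graph $G$ is an induced subgraph of a cop-irreducible graph with the same stability number.*

*Proof.* Complete graphs are cop-irreducible, so let $\alpha=\alpha(G)\ge2$. To *complete* a stable set $S$ means to add $\alpha-|S|$ new vertices that form a stable set with $S$ and are adjacent to all other vertices. This preserves the stability number.

Complete every nonadjacent pair of $G$, obtaining $G_1$. Next complete each single vertex $v$ of $G_1$ a total of $\alpha+1$ times, and call the added sets *pendant at $v$*. Finally complete the empty set $t$ times, and call these sets *free*. The resulting graph $G_2$ is $\alpha$-covered.

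Call a partial map $f:V(G_2)\to\{1,\dots,\alpha\}$ *admissible* if:

- its fibres are cliques;
- it is defined on all pendant and free vertices;
- whenever $f(v)$ is undefined, each value is omitted by some set pendant at $v$.

For each edge $ww'$ there is an admissible $f$ with $f(w)=f(w')=1$. Indeed, leave $f$ undefined on $V(G_1)\setminus\{w,w'\}$. At each such vertex let the pendant sets omit the values $1,2,\dots,\alpha,2$, choosing the set that omits $1$ to avoid $w$ and $w'$. Sets pendant at $w$ or $w'$ omit $1$, and free sets are mapped bijectively.

Choose admissible maps $f_1,\dots,f_t$ independently and uniformly. Their restrictions to the free sets are independent uniform bijections. Each of the following $O(t^2)$ requirements fails with probability exponentially small in $t$, so for large $t$ we may assume that all of them hold:

1. For each edge $ww'$ of $G_2$, some $j$ has $f_j(w)=f_j(w')$.
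2. For all $j\ne j'$ and all values $a,a'$, some free vertex $w$ has $f_j(w)=a$ and $f_{j'}(w)=a'$.

Add stable sets $R_j=\{(j,1),\dots,(j,\alpha)\}$, completely joined to one another. Join $(j,a)$ to $w\in V(G_2)$ if $f_j(w)$ equals $a$ or is undefined. The new graph is connected, and its stability number is $\alpha$ because the fibres are cliques.

If $f_j(w)$ is defined, then $R_j\cup\{w\}$ spans exactly one edge. This edge is therefore critical, and all new nonadjacent pairs lie in maximum stable sets. Each remaining edge is also the only edge in a set of $\alpha+1$ vertices. For an edge of $G_2$, use requirement 1 and $R_j$. For an edge between $R_j$ and $R_{j'}$, use requirement 2 and the free set. For an edge from $R_j$ to a vertex where $f_j$ is undefined, use a pendant set. ∎

The next lemma is a weighted form of the greedy proof of stability in Turán's theorem; compare Füredi [10]. Given a partition of the vertices, call a pair *bad* if it is an edge between two parts or a nonedge within a part.

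**Lemma 2.** *Let $\alpha(G)\le\alpha$, $y\in\mathbb R_+^{V(G)}$ and $\mu\in\mathbb R$. There is a partition of $V(G)$ into sets $C$, each contained in the closed neighbourhood of one of its vertices, such that*
$$y^\top(I+A_G)y-2\mu\mathbf 1^\top y+\alpha\mu^2\ \ge\ \sum_C(y(C)-\mu)^2+\tfrac12\sum_{\{u,v\}\text{ bad}}y_uy_v .$$

*Proof.* Repeatedly remove a closed neighbourhood of least weight in the remaining graph. The centres form a stable set, so there are at most $\alpha$ parts.

Let $B_{\rm in}$ and $B_{\rm out}$ be the sums of $y_uy_v$ over bad pairs within and between parts. The nonneighbours of a vertex in its own part weigh at most as much as its neighbours in later parts. Hence $2B_{\rm in}\le B_{\rm out}$. The result follows from $y^\top(I+A_G)y=\sum_Cy(C)^2-2B_{\rm in}+2B_{\rm out}$. ∎

**Lemma 3.** *Let $d$ be a sufficiently large integer, $p=d^{-6}/2$ and $k_0=64\ln(d^7)/p$. There is a graph $H$ with between $d^7/2$ and $d^7$ vertices such that:*

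1. *$H$ has maximum degree at most $d$ and no cycle of length three or four;*
2. *$A_H\preceq pE+d^{0.55}I$;*
3. *$\mathbf e_U^\top A_H\mathbf e_U\ge\frac p4(|U|^2-k_0^2)$ for all $U\subseteq V(H)$.*

*Proof.* Take a random graph on $d^7$ vertices with edge probability $p$. With probability tending to one, the degree bound holds by Chernoff's inequality and statement 2 holds by the matrix Bernstein inequality [17].

A fixed set of $u\ge k_0$ vertices spans fewer than $pu^2/8$ edges with probability at most $e^{-pu^2/32}\le d^{-14u}$. A union bound gives statement 3.

The expected number of cycles of length three or four is at most $d^4$, so with probability tending to one there are at most $d^5$. Delete a vertex from each. The other properties pass to induced subgraphs. ∎

## 3 The cone generated by the stable set problem

Let $\mathcal M^n$ be the closed convex cone generated by the matrices
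$$P^\top Z_GP,\qquad G\text{ a graph},\quad P\in\mathbb R_+^{V(G)\times n}.$$
Call a family of closed convex cones $\mathcal K^n\subseteq\mathcal{COP}^n$ *closed under substitution* if $A\in\mathcal K^m$ and $P\in\mathbb R_+^{m\times n}$ imply $P^\top AP\in\mathcal K^n$. Substitutions include diagonal scalings, permutations and taking principal submatrices.

**Lemma 4.** *We have $\mathcal{PSD}^n+\mathcal N^n\subseteq\mathcal M^n\subseteq\mathcal{COP}^n$. Moreover, $(\mathcal M^n)$ is the smallest family that is closed under substitution and contains $Z_G$ for every cop-irreducible graph $G$.*

*Proof.* Two isolated vertices give $(a-b)(a-b)^\top$ for arbitrary $a,b\ge0$. The four-cycle, with columns $i$ and $j$ of $P$ indicating its two maximum stable sets, gives $4(\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top)$. These matrices generate $\mathcal{PSD}^n+\mathcal N^n$. The second inclusion holds because each $Z_G$ is copositive, and the last statement follows from Lemma 1. ∎

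The standard quadratic problem has the copositive formulation [3]
$$\operatorname{opt}(Q):=\min\{x^\top Qx:x\ge0,\ \mathbf 1^\top x=1\}=\max\{t:Q-tE\in\mathcal{COP}^n\}.$$
The best lower bound that graphs provide for it is
$$\operatorname{st}(Q):=\max\{t:Q-tE\in\mathcal M^n\}.$$
We can now state the main result, which is proven in Sections 4 to 6.

**Theorem 5.** *There is an absolute constant $c_0>0$ such that for every $n\ge2$:*

1. *every $Q\in\mathcal N^n$ with positive diagonal satisfies $\operatorname{opt}(Q)\le15\ln n\cdot\operatorname{st}(Q)$;*
2. *some $Q\in\mathcal N^n$ with positive diagonal satisfies $\operatorname{opt}(Q)\ge c_0\ln n\cdot\operatorname{st}(Q)$.*

By Lemma 4, an inner approximation that is closed under substitution and exact on all cop-irreducible graphs is thus accurate to a factor $O(\log n)$ on all these problems. No better order of accuracy follows from those two properties.

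Theorem 5 separates the cones for large $n$. In Section 7 we find the exact threshold.

**Theorem 6.** *We have $\mathcal M^n=\mathcal{COP}^n$ if and only if $n\le4$.*

For the negative statements we construct matrices in the dual cone $(\mathcal M^n)^*$. These are the matrices $X$ with $\langle P^\top Z_GP,X\rangle\ge0$ for all $G$ and $P$. This cone contains the completely positive matrices, that is, the sums of matrices $yy^\top$ with $y\ge0$.

## 4 The upper bound

*Proof of Theorem 5, statement 1.* Scale $Q$ so that $\operatorname{opt}(Q)=1$, which implies $Q_{ii}\ge1$. For a large integer $t$, take classes $V_1,\dots,V_n$ of $t$ vertices each. Join distinct vertices $u\in V_i$ and $v\in V_j$ independently with probability $Q_{ij}/t$, including when $i=j$.

Let $k=\lceil5t\ln n\rceil$. A set of $k$ vertices with $a_i$ vertices in $V_i$ is stable with probability at most
$$\exp\Big(-\frac{a^\top Qa-\sum_iQ_{ii}a_i}{2t}\Big)\le\exp\Big(-\frac{k^2}{4t}\Big)\le n^{-5k/4}.$$
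There are at most $(ent/k)^k\le n^k$ such sets. Thus $\alpha(G)\le5t\ln n$ with probability tending to one as $t\to\infty$.

Let the columns of $P$ indicate the classes. With probability tending to one, $P^\top A_GP\le2tQ$ entrywise. Also $P^\top P=tI\le tQ$ and $P^\top EP=t^2E$. For some graph we therefore have, entrywise,
$$P^\top Z_GP\le t^2(15\ln n\cdot Q-E).$$
Since $\mathcal N^n\subseteq\mathcal M^n$, the right-hand side lies in $\mathcal M^n$. ∎

## 5 Smallest violated inequalities

Let $X\in\mathcal S^n$ have positive entries and constant diagonal $\kappa$. Suppose that $\langle P^\top Z_{G_0}P,X\rangle<0$ for some graph $G_0$ and some $P\ge0$. Put
$$m=P^\top\mathbf 1,\qquad z=m/\sqrt{m^\top Xm},\qquad\beta=Xz. \tag{1}$$
Let $s:\mathbb R_+\to\mathbb R_+$ be continuously differentiable, increasing and unbounded, with $s(t)\le\kappa t$. Define
$$\psi(t)=2\int_0^ts(\tau)\,d\tau,\qquad b(t)=2ts(t)-\psi(t)=2\int_0^t\tau s'(\tau)\,d\tau .$$

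Consider a graph with vertex set $V$, a colouring $\ell:V\to\{1,\dots,n\}$ and weights $x\in\mathbb R_+^V$. Abbreviate $\beta_v=\beta_{\ell(v)}$ and $X_{uv}=X_{\ell(u)\ell(v)}$, and set
$$e(U,W)=\sum_{u\in U}\ \sum_{w\in W\cap N(u)}X_{uw}x_ux_w,$$
$$\Phi(x)=\sum_{v\in V}\big(2\beta_vx_v-\psi(x_v)\big)-e(V,V),\qquad c(U)=\sum_{v\in U}b(x_v)+e(U,U).$$
At a maximiser of $\Phi$, the number $c(U)$ is the cost of deleting $U$.

**Lemma 7.** *In this setting there is a properly coloured graph $G$ with positive weights $x$ such that:*

1. *$x$ maximises $\Phi$ over $\mathbb R_+^V$, and $\Phi(x)>\alpha(G)$;*
2. *$s(x_v)+\sum_{u\in N(v)}X_{uv}x_u=\beta_v$ for all $v\in V$;*
3. *$c(N[S])>|S|$ for every nonempty stable set $S$;*
4. *if $K$ is a clique with $\Phi(x|_K)\le1$, then $c(N[w]\setminus K)>2e(K,V\setminus N[w])$ for all $w\in K$.*

*Proof.* Duplicate each vertex $v$ of $G_0$ into a clique of $n$ copies, and give copy $i$ the colour $i$ and the weight $P_{vi}$. This preserves the stability number. With $q(x)=\kappa\|x\|^2+e(V,V)$, the hypothesis becomes $\alpha(G_0)q(x)<m^\top Xm$.

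If two adjacent vertices have the same colour, then $q$ changes linearly when weight is moved between them. As in [13], we can move all the weight to one of them without increasing $q$, and delete the other. Repeating this gives a proper colouring, with total weight $m_i$ still on colour $i$. Since $\psi(t)\le\kappa t^2$,
$$\max_{t\ge0}\Phi(tx)\ge\max_{t\ge0}\big(2t\beta^\top m-t^2q(x)\big)=\frac{m^\top Xm}{q(x)}>\alpha(G_0).$$

Hence some properly coloured graph satisfies $\max\Phi>\alpha$. Choose one with the fewest vertices, and a maximiser $x$, which exists because $\psi$ is superlinear. Minimality gives $x>0$, so stationarity gives statement 2.

Statement 2 implies $\Phi(x)-\Phi(x|_{V\setminus U})=c(U)$. For a nonempty stable set $S$, minimality gives
$$\Phi(x)-c(N[S])\le\alpha(G-N[S])\le\alpha(G)-|S|,$$
which proves statement 3.

Statement 2 also gives $\Phi(x|_K)=c(K)+2e(K,V\setminus K)$. Therefore
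$$1<c(N[w])=\Phi(x|_K)+c(N[w]\setminus K)-2e(K,V\setminus N[w]),$$
which proves statement 4. ∎

## 6 The lower bound

Throughout this section $d$ is a sufficiently large integer, implied constants are absolute, and
$$\gamma=\frac{20}{\ln d},\qquad\eta=20\gamma,\qquad\kappa=\frac d{\ln^3d}.$$
For a graph $H$ on $\{1,\dots,n\}$, let $X_H$ have entries $\kappa$ on the diagonal, $\eta$ on the edges of $H$, and $1$ elsewhere.

We show that a small modification of $X_H$ lies in $(\mathcal M^n)^*$. Tested against $Z_H$ alone, this amounts to the logarithmic improvement of Turán's bound for triangle-free graphs, due to Ajtai, Komlós and Szemerédi [1] and sharpened by Shearer [16]. We need it for every graph and every substitution, including cliques, where there is no slack. The logarithmic function $s$ used below is in the spirit of Johansson's entropy method; see [12].

We begin with substitutions in which no column carries much of the weight.

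**Lemma 8.** *Let $H$ have maximum degree at most $d$ and no cycle of length three or four, and suppose $A_H\preceq d^{-1}E+d^{0.6}I$. If $P\ge0$ and $m=P^\top\mathbf 1$ satisfies $\max_im_i\le d^{-2}\mathbf 1^\top m$, then $\langle P^\top Z_{G_0}P,X_H\rangle\ge0$ for every graph $G_0$.*

*Proof.* Suppose not, and write $X=X_H$. In (1) we have
$$1=z^\top Xz\ge(\mathbf 1^\top z)^2-z^\top A_Hz\ge(1-1/d)(\mathbf 1^\top z)^2.$$
Thus $\mathbf 1^\top z\le1+1/d$ and $z_i\le2d^{-2}$. It follows that $\beta_i\le1+\zeta$, where $\zeta=3/d$.

Let $t_0=\gamma^2/\kappa$ and
$$s(t)=\begin{cases}\kappa t&\text{if }t\le t_0,\\ \gamma^2\big(1+\tfrac12\ln(t/t_0)\big)^2&\text{if }t\ge t_0.\end{cases}$$
This function meets the conditions of Section 5, is concave, and satisfies $ts'(t)\le\gamma\sqrt{s(t)}$. Consequently
$$b(t)\le ts(t),\qquad b(t)\le2\gamma t\sqrt{s(t)}. \tag{2}$$

Take $G$ and $x$ from Lemma 7, and let $\lambda=d^{0.8}$. As $s(1/\lambda)\to4$ when $d\to\infty$, Lemma 7(2) gives $x_v\le1/\lambda$ for all $v$.

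Call a colour $k\ne\ell(u)$ *cheap* for $u$ if $k\ell(u)$ is an edge of $H$, and *plain* otherwise. Edges of $G$ are called cheap or plain accordingly. Let $f_u$ and $h_u$ be the total weights of the plain and cheap neighbours of $u$. With $s_u=s(x_u)$ and $g_u=\eta h_u$, we have
$$s_u+f_u+g_u=\beta_u\le1+\zeta. \tag{3}$$
Together with (2), this gives for every $U\subseteq V$
$$c(U)\le(1+\zeta)x(U)-e(U,V\setminus U). \tag{4}$$
The rest of the proof has four parts.

**1. Every clique $K$ has $\Phi(x|_K)\le1$.** The vertices of $K$ have distinct colours. Hence $\Phi(x|_K)$ is a value of
$$F(y)=2\beta^\top y-\sum_i\psi(y_i)-y^\top(X-\kappa I)y,\qquad y\in[0,1/\lambda]^n .$$
On this box $s'(y_i)\ge\gamma^2\lambda\ge d^{0.6}+1$. The spectral hypothesis then shows that
$$-\tfrac12\nabla^2F=\operatorname{Diag}(s'(y_i))+E-I-(1-\eta)A_H\succeq0 .$$
Since $z_i\le t_0$, we have $\nabla F(z)=0$ and $F(z)=1$. Thus $F\le1$ on the box.

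**2. On average, $s_u$ and $h_u$ are small.** For each colour $k$, let $S_k$ contain each vertex $v$ of that colour independently with probability $\lambda x_v$. This set is stable, so Lemma 7(3) gives
$$\lambda x(V)\le\sum_k\mathbb E\,c(N[S_k]). \tag{5}$$
Let $a_{uk}$ be the weight of the neighbours of $u$ with colour $k$, and let $\pi_{uk}=\Pr(u\in N[S_k])$. For $k\ne\ell(u)$ we have $\pi_{uk}\le\min\{1,\lambda a_{uk}\}$. Two vertices $u,w$ both lie in $N[S_k]$ with probability at most $\min\{\pi_{uk},\pi_{wk}\}$. We bound the three kinds of term in (5).

*Vertices.* By (2), their contribution is at most
$$\sum_ub(x_u)(1+\lambda f_u+\lambda h_u)\le\sum_ux_u\big(2+\lambda s_uf_u+\lambda\sqrt{s_u}\,g_u\big).$$

*Cheap edges.* As $H$ has no triangle, no colour is cheap for both ends of a cheap edge $uw$. Hence $\sum_k\min\{\pi_{uk},\pi_{wk}\}\le2+\lambda(f_u+f_w)$. These edges contribute at most $\sum_ux_ug_u(2+2\lambda f_u)$.

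*Plain edges.* For such an edge $uw$, at most one colour is cheap for both ends, as $H$ has no four-cycle. For that colour and for $\ell(u),\ell(w)$, bound the probability by $1$. For a colour plain for both ends, use $(\pi_{uk}+\pi_{wk})/2$. For a colour plain for $u$ and cheap for $w$, use $\pi_{uk}$, and symmetrically. The contribution is at most
$$\sum_ux_u\sum_ja_{uj}\Big(3+\sum_k\pi_{uk}\big(1+(A_H)_{jk}\big)\Big), \tag{6}$$
where $j$ and $k$ range over the colours plain for $u$.

Fix $u$, and call such a colour *big* if $a_{uk}>d^{-0.7}$. There are at most $2d^{0.7}$ big colours. Let $f'$ be their total weight, let $a$ be the vector of the other plain weights $a_{uk}$, and let $f''=\mathbf 1^\top a=f_u-f'$. The spectral hypothesis gives $a^\top A_Ha=O(d^{-0.1})$. Use $\pi_{uk}\le1$ for big $k$ and $\pi_{uk}\le\lambda a_{uk}$ otherwise. The coefficient of $x_u$ in (6) is then at most
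$$O(d^{0.7})+\lambda\big(f_uf''+f'f''+a^\top A_Ha\big)\le\lambda\big(f_u^2+O(d^{-0.1})\big).$$

Let $\mathbb E_u$ denote the average with probabilities $x_u/x(V)$. Substituting the three bounds in (5) yields
$$1\le\mathbb E_u\big[f_u^2+2f_ug_u+s_uf_u+\sqrt{s_u}\,g_u\big]+O(d^{-0.1}).$$
By (3), the expression in brackets is at most
$$1-s_u-g_u^2-s_ug_u+\sqrt{s_u}\,g_u+O(\zeta)\le1-\tfrac12(s_u+g_u^2)+O(\zeta).$$
Hence $\mathbb E_u[s_u+g_u^2]=O(d^{-0.1})$, and so $\mathbb E_u[s_u+h_u]=O(d^{-0.05}\ln d)$.

**3. There is a nearly isolated clique.** Let $\delta=d^{-0.04}$. By (3), $x(N[u])\le3/\eta$ for all $u$. Therefore
$$\mathbb E_v\Big[h_v+\sum_{u\in N[v]}x_u(s_u+h_u)\Big]=\mathbb E_u\big[h_u+x(N[u])(s_u+h_u)\big]\le\delta .$$
Choose $v$ for which the first bracket is at most $\delta$, and let $R=N[v]$. From (3), (4) and $c(R)>1$ we obtain
$$1-\zeta\le x(R)\le1+2\delta,\qquad e(R,V\setminus R)\le3\delta .$$
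Writing $o_u=x(N[u]\setminus R)$, it follows that $\sum_{u\in R}x_uo_u\le4\delta$. Define
$$K=\{u\in V:o_u\le1/4\},\qquad K'=\{u\in R:o_u\le\sqrt\delta\}\subseteq K .$$
If $u,u'\in K$ were nonadjacent, then (4) would give $c(N[\{u,u'\}])\le(1+\zeta)(3/2+2\delta)<2$, contrary to Lemma 7(3). Thus $K$ is a clique. Also $x(R\setminus K')\le4\sqrt\delta$. Hence $x(K')\ge1-5\sqrt\delta$, and for every $w\in K'$ the set $B_w=N[w]\setminus K$ has weight at most $5\sqrt\delta$.

**4. This clique contradicts Lemma 7(4).** For $u\notin K$, set
$$t_u=\frac{x(N(u)\cap K')}{x(K')},\qquad r_u=\sum_{w\in N(u)\cap K'}X_{uw}x_w\ \ge\ \eta\,t_u\,x(K').$$
The vertex $u$ has at most $d$ cheap neighbours in the clique $K'$. Those of weight at most $\sqrt\delta/d$ weigh at most $\sqrt\delta$ together. The others have $s_w\ge\sqrt\delta/\ln^3d$. Since $\sum_{w\in R}x_ws_w\le\delta$, they weigh at most $\sqrt\delta\ln^3d$ together. Hence $r_u\ge t_u-o(\eta)$.

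On the other hand, $o_u>1/4$ and (3) give $r_u\le1+\zeta-\eta(1/4-1/\lambda)$. Thus $t_u\le1-\eta/5$. We conclude that
$$r_u(1-t_u)\ge\eta t_u/10,$$
using $r_u\ge\eta t_ux(K')$ when $t_u\le1/2$, and $r_u\ge t_u/2$ otherwise.

Now choose $w\in K'$ with probability proportional to $x_w$, so that $\Pr(u\in B_w)=t_u$. Then
$$2\,\mathbb E\,e(K,V\setminus N[w])\ge2\sum_{u\notin K}x_ur_u(1-t_u)\ge\frac\eta5\,\mathbb E\,x(B_w).$$
But (2) gives $c(B_w)\le(3\gamma+5\sqrt\delta)\,x(B_w)\le\frac\eta5x(B_w)$. In view of part 1, this contradicts Lemma 7(4). ∎

To remove the condition on $P$ we use a random substitution. Its errors are absorbed by the following lemma.

**Lemma 9.** *Let $\Delta\in\mathcal S^n$ have zero diagonal, entries in $[-1,1]$ and absolute row sums at most $r$, where $r\ge1$. Then $E+\Delta+3rI$ is completely positive.*

*Proof.* Let $U$ contain each index independently with probability $1/r$. For $i<j$ take $\tau_{ij}=\pm\sqrt{|\Delta_{ij}|}$ with independent uniform signs, and put $\tau_{ji}=\operatorname{sign}(\Delta_{ij})\tau_{ij}$. Set $y_i=r\prod_{j\in U\setminus\{i\}}(1+\tau_{ij})$ for $i\in U$, and $y_i=0$ otherwise. Then $y\ge0$, and
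$$\mathbb E\,y_iy_j=1+\Delta_{ij}\quad(i\ne j),\qquad\mathbb E\,y_i^2=r\prod_j(1+|\Delta_{ij}|/r)\le3r .$$
So the matrix is the sum of $\mathbb E\,yy^\top$ and a nonnegative diagonal matrix. ∎

**Lemma 10.** *There is an absolute constant $C$ such that, for $H$ as in Lemma 3 with $n$ vertices,*
$$Y:=X_H+\eta E+4C\kappa I\in(\mathcal M^n)^* .$$

*Proof.* Fix $A=P^\top Z_GP$ and $m=P^\top\mathbf 1$. Let $r=d^{0.55}+1$. By Lemma 3(2), every set of at most $2d^5$ vertices of $H$ induces average degree at most $r$.

Let $T_0$ consist of $d^5$ indices with the largest values $m_i$, and put $m_*=\min_{i\in T_0}m_i$. Starting from $T_0$, repeatedly add a vertex with more than $r$ neighbours in the current set. By the bound on average degree, this stops at a set $T$ with $|T|<2d^5$.

Orient the edges inside $T$ with outdegrees at most $r$, by successively removing vertices of least degree. Orient the edges with one end in $T$ towards $T$. Each index $j$ now has a set $O_j\subseteq T$ of at most $r$ outneighbours.

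Let $H'$ be obtained from $H$ by deleting all edges meeting $T$. For every vector $y$,
$$y^\top A_{H'}y\le p\big(\mathbf 1^\top y-y(T)\big)^2+d^{0.55}\|y\|^2\le2p(\mathbf 1^\top y)^2+\big(2p|T|+d^{0.55}\big)\|y\|^2 .$$
Thus $H'$ satisfies the hypotheses of Lemma 8.

Let $U$ contain each element of $T$ independently with probability $q=d^{-0.7}$, and put $\theta=1-q+q\eta$. For $i\in T$ define
$$(\xi_i,\phi_i)=\begin{cases}(1/q,\ \eta/\theta)&\text{if }i\in U,\\(0,\ 1/\theta)&\text{otherwise.}\end{cases}$$
Both variables have mean one. Put $\xi_j=1$ for $j\notin T$, and let $D_j=\xi_j\prod_{i\in O_j}\phi_i$. Since $qr\to0$, we have $D_j\le2\xi_j$. Let $M$ be the matrix whose $j$th row is $D_j\mathbf e_j^\top$ for $j\notin T$ and $D_j\mathbf e_T^\top/|T|$ for $j\in T$.

Call $U$ *good* if $\sum_{j\in T_0}D_j\ge2d^2$. The vector $M^\top m$ is constant on $T$ and at most $2m_*$ elsewhere, and for good $U$ its entries sum to at least $2d^2m_*$. Lemma 8, applied to $PM$, then gives
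$$\langle A,MX_{H'}M^\top\rangle\ge0. \tag{7}$$

There are at least $d^3/2$ elements $j\in T_0$ at pairwise distance at least three in $H$. For these, the events "$j\in U$ and $O_j\cap U=\emptyset$" are independent. Each has probability at least $q/2$ and implies $D_j\ge1/q$. By Chernoff's inequality, $U$ is good with probability at least $1-e^{-d}$.

Let $W$ be the expectation of the matrix that equals $MX_{H'}M^\top$ for good $U$ and zero otherwise. By (7), $\langle A,W\rangle\ge0$. The $(j,k)$ entry of $MX_{H'}M^\top$ is $D_jD_k$ multiplied by
$$(X_H)_{jk},\qquad1,\qquad\text{or}\qquad1+(\kappa-1)/|T|,$$
according as neither, one or both of $j,k$ lie in $T$. These entries are polynomially bounded in $d$, so discarding the sets that are not good changes each expectation by $o(1/n)$.

For $j\ne k$, independence and the absence of short cycles give
$$\mathbb E\,D_jD_k=\begin{cases}\eta/\theta=\eta+O(q)&\text{if }jk\text{ is an edge meeting }T,\\ \mathbb E\,\phi_i^2=1+O(q)&\text{if }O_j\cap O_k=\{i\},\\ 1&\text{otherwise.}\end{cases}$$
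The first two cases occur at most $d+rd$ times in each row, and $q(d+rd)=O(d^{0.85})$. Also $\mathbb E D_j^2\le4/q$ on $T$, and $D_j^2\le4$ off $T$.

Let $\Delta$ be the off-diagonal part of $X_H-W$. These estimates show that $|\Delta_{jk}|\le\eta$. They also show that the absolute row sums of $\Delta$ and the diagonal entries of $W$ are at most $C\kappa$, for an absolute constant $C\ge1$.

By Lemma 9, applied to $\Delta/\eta$, the matrix $\eta E+\Delta+3C\kappa I$ is completely positive. The matrix $Y-W$ exceeds it by a nonnegative diagonal matrix. As $A$ is copositive, $\langle A,Y\rangle\ge\langle A,W\rangle\ge0$. ∎

*Proof of Theorem 5, statement 2.* Take $H$ from Lemma 3, with $n$ vertices, and let
$$Q=\ln(d^7)\,I+A_H .$$
Since $Q-\operatorname{st}(Q)E\in\mathcal M^n$, Lemma 10 gives
$$\operatorname{st}(Q)\le\frac{\langle Q,Y\rangle}{\langle E,Y\rangle}\le\frac{O(n\kappa\ln d)+2\eta nd}{n^2-nd}=O\Big(\frac p{\ln d}\Big).$$

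We claim that $\operatorname{opt}(Q)\ge p/512$. Let $x$ lie in the simplex and put $t=4k_0$. If the entries larger than $1/t$ sum to at least $1/2$, then $x^\top Qx\ge\ln(d^7)/(2t)=p/512$. Otherwise, let $U$ contain each $i$ with $x_i\le1/t$ independently with probability $tx_i$. Then $\mathbb E|U|\ge2k_0$, and Lemma 3(3) gives
$$t^2x^\top A_Hx\ge\mathbb E\,\mathbf e_U^\top A_H\mathbf e_U\ge3pk_0^2/4 .$$
Thus $x^\top Qx\ge3p/64$, which proves the claim. It follows that $\operatorname{opt}(Q)/\operatorname{st}(Q)=\Omega(\ln d)$.

For an arbitrary large order $n'$, take $d=\lfloor(n')^{1/7}\rfloor$ and repeat rows and columns of $Q$. This preserves $\operatorname{opt}$ and does not increase $\operatorname{st}$. The finitely many remaining orders are covered by decreasing $c_0$, as the ratio is always at least one. ∎

The bound $\operatorname{st}$ is exact for $I+A_H$. Merely raising the diagonal to $\ln(d^7)$ turns this into an instance with the worst possible order of error.

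## 7 Matrices of order five

Indices are now taken modulo five. Let $\varphi=(1+\sqrt5)/2$, and define
$$a_i=\mathbf e_{i-1}+\varphi\mathbf e_i+\mathbf e_{i+1},\qquad X_\varepsilon=\sum_{i=1}^5a_ia_i^\top-\varepsilon E .$$
The matrix $X_0$ is circulant with first row $(2+\varphi^2,\,2\varphi,\,1,\,1,\,2\varphi)$.

**Lemma 11.** *For $\varepsilon>0$, the matrix $X_\varepsilon$ is not completely positive.*

*Proof.* The vectors $a_i$ and $\mathbf 1$ lie in the space $L$ of vectors of the form $y_j=\sigma+\rho\cos(2\pi j/5-\vartheta)$ with $\rho\ge0$. A nonnegative $y\in L$ satisfies $\rho\cos(\pi/5)\le\sigma$, and equality holds for each $a_i$. Hence $y^\top By\ge0$ on $L\cap\mathbb R_+^5$, with equality at each $a_i$, where
$$B=\frac{2+\varphi^2}{(2+\varphi)^2}E-I .$$
The factors in a completely positive decomposition of $X_\varepsilon$ would lie in its range, and so in $L$. However, $\langle B,X_\varepsilon\rangle=-\varepsilon\langle B,E\rangle<0$. ∎

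**Lemma 12.** *For all sufficiently small $\varepsilon>0$ we have $X_\varepsilon\in(\mathcal M^5)^*$.*

*Proof.* Suppose that this fails along a sequence $\varepsilon\to0$. For each term apply Lemma 7 with $s(t)=(X_\varepsilon)_{11}t$. Then $c(U)$ is the quadratic form of the matrix $J=\big(X_{uv}(I+A_G)_{uv}\big)$ at $x|_U$.

Since $\mathbf 1$ lies in the range of $X_0$, the matrix $X_\varepsilon$ is positive semidefinite for small $\varepsilon$. If a clique $K$ has weight $y_i$ on colour $i$, we therefore have
$$\Phi(x|_K)=1-(y-z)^\top X_\varepsilon(y-z)\le1 .$$
We may assume that the entries of $X_\varepsilon$ lie in $[1/2,5]$, so that $z$, $\beta$ and $x$ are bounded. Pass to a subsequence on which $z$ converges, and put $\mu_i=\lim a_i^\top z\ge0$. Then $\sum_i\mu_i^2=1$ and $\beta\to\sum_i\mu_ia_i$. We proceed in three parts.

**1. A limit graph.** As $x$ is an interior maximiser, $J\succeq0$. If a vertex has $k$ neighbours of one colour, the corresponding principal submatrix gives $k/4\le25$. The degrees are thus uniformly bounded. Also $|V|\le5\alpha(G)$.

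For each $i$, apply Lemma 2 to the vertices with colours $i-1,i,i+1$. Use the weights $y^i_v=(a_i)_{\ell(v)}x_v$, with $\mu=\mu_i$ and $\alpha=\alpha(G)$. The five left-hand sides sum to $\alpha(G)-\Phi(x)+o(|V|)$. Hence the nonnegative terms on the right-hand sides, which we call errors, sum to $o(|V|)$.

Since $2\sum_v\beta_vx_v>\alpha(G)$, a fixed positive proportion of the vertices have weight bounded away from zero. By averaging, we can choose one of them as a root so that the errors within each fixed distance of it tend to zero. Pass to a subsequence on which every ball about the root stabilises, together with its colours and partitions, and its weights converge.

In the limit, let $\Gamma$ be the possibly infinite component of the root among the vertices of positive weight. As the errors vanish, the vertices of $\Gamma$ with colours $i-1,i,i+1$ induce a disjoint union of cliques $C$, each with $y^i(C)=\mu_i$. Call these cliques *$i$-blocks*. Every edge of $\Gamma$ lies in a block. Lemma 7(3) gives, for every finite stable set $S$ of $\Gamma$,
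$$|S|\le\sum_i\ \sum_{i\text{-blocks }C}y^i(C\cap N[S])^2. \tag{8}$$

**2. The graph $\Gamma$ is a clique with $y^i(\Gamma)=\mu_i$ for all $i$.** Suppose first that $N[v]$ is a clique for some vertex $v$ of $\Gamma$. It meets at most one $i$-block for each $i$. Inequality (8) with $S=\{v\}$ then forces $y^i(N[v])=\mu_i$ for every $i$. So $N[v]$ contains every block that it meets, and it is all of $\Gamma$, as required.

Now suppose that there is no such vertex. Then no $i$-block consists of a single vertex of colour $i\pm1$, since the closed neighbourhood of that vertex would be a block. Agreement on the colours $i,i+1$ therefore defines a bijection between the $i$-blocks and the $(i+1)$-blocks.

Following these bijections gives a sequence $(v_t)_{t\in\mathbb Z}$, where $v_t$ is blank or is a vertex of colour $t$, and $\{v_{t-1},v_t,v_{t+1}\}$ is a $t$-block. No two consecutive terms are blank, and all $\mu_i$ are positive. The neighbours of $v_t$ are the nonblank terms among $v_{t\pm1},v_{t\pm2}$. No vertex satisfies $v_t=v_{t+5}$, as the sequence would then have period five and $\Gamma$ would be a clique.

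Let $x_t$ be the weight of $v_t$, with $x_t=0$ for blanks. Then
$$x_{t-1}+\varphi x_t+x_{t+1}=\mu_t .$$
The characteristic roots are $e^{\pm4\pi\mathrm i/5}$, so $x_{t+5}-x_t$ has period five. As the weights are bounded, this difference vanishes. The pattern of blanks thus has period five, and there is a $j$ for which $v_j,v_{j+3},v_{j+6}$ are all nonblank.

These three vertices form a stable set $S$, because an adjacency would give $v_{j+3}=v_{j-2}$ or $v_{j+6}=v_{j+1}$. The set $N[S]$ meets only the thirteen blocks centred at $j-3,\dots,j+9$. Now (8) gives $3\le\sum_{t=j-3}^{j+9}\mu_t^2<3$, a contradiction.

**3. Return to the finite graphs.** Identify $\Gamma$ with a clique $K_0$ of $G$. By part 2, its limiting vector $y$ of weights by colour satisfies $X_0y=\sum_i\mu_ia_i=\lim\beta$. Let $K$ consist of $K_0$ and all its common neighbours. Lemma 7(2) shows that $x(N[u]\setminus K_0)\to0$, uniformly for $u\in K$.

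Two nonadjacent vertices of $K$ would form a stable set $S$ with $c(N[S])\to1$, contrary to Lemma 7(3). So $K$ is a clique for small $\varepsilon$.

Let $\omega=x(N[K_0]\setminus K)$, which tends to zero, and sum Lemma 7(4) over $w\in K_0$. The left-hand side is at most $25\omega^2$. Every vertex of $N[K_0]\setminus K$ has both a neighbour and a nonneighbour in $K_0$, and the weights on $K_0$ are bounded away from zero. The right-hand side is therefore at least $c_1\omega$ for a fixed $c_1>0$. But $25\omega^2>c_1\omega$ is impossible for small $\omega\ge0$. ∎

*Proof of Theorem 6.* For $n\le4$ we have $\mathcal{COP}^n=\mathcal{PSD}^n+\mathcal N^n$ [7], and Lemma 4 applies. The dual of the copositive cone is the completely positive cone, so Lemmas 11 and 12 give a matrix in $\mathcal{COP}^5\setminus\mathcal M^5$. Padding it with zeros settles every $n>5$, because membership in $\mathcal M^n$ passes to principal submatrices. ∎

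## 8 Conclusion

The cop-irreducible graphs generate, under nonnegative substitutions, sums and limits, everything that the stable set problem generates. This is the whole copositive cone only up to order four. For standard quadratic problems with nonnegative data and positive diagonal, the resulting bound has worst-case ratio $\Theta(\log n)$. Exactness on these graphs is thus a real guarantee for an approximation that is closed under substitution, but in general only a logarithmic one.

Two questions remain open here. We have not optimised the constants in Theorem 5, and do not know whether the worst-case ratio divided by $\ln n$ converges. Also, our cone uses only the unweighted stability number. The upper bound persists if the copositive matrices of the maximum weight stable set problem are added, but we have not proven the lower bound or Theorem 6 for that possibly larger cone.
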